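# The price of hidden jumps and the value of choosing visit dates in impulse control of piecewise deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a piecewise deterministic Markov process whose jumps are hidden and only change the slope of a scalar marker. The marker is measured with noise at controller-chosen visits, each of cost $c$. We assume that, under full observation, it is strictly optimal to select the treatment from the current mode alone. As $c\to0$, we determine how much is lost by not seeing the jumps, and how much of this loss is recovered by choosing the visit dates. Under Gaussian noise, the loss at the best fixed lapse between visits is of order $(c\log(1/c))^{1/4}$, and lapses ranging over a ratio $R$ divide it asymptotically by $R^{1/4}$. Under symmetrically truncated noise, the loss is of order $c^{1/3}$ and the gain is bounded. If moreover each mode has at most one successor, we obtain the exact constant for every set of lapses, together with an explicit strategy. For homogeneous models of this kind, free dates divide the loss by $(9\pi/16)^{1/3}\approx1.21$, whatever the truncation level.

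## 1 Introduction

The follow-up of a patient and the maintenance of a machine involve two kinds of decisions: what to do, and when to look again. Both rely on noisy measurements, because events such as a relapse or the onset of wear cannot be seen when they occur. Piecewise deterministic Markov processes (PDMPs) [10] are natural models for such systems.

Bäuerle and Lange [4] studied the control of partially observed PDMPs whose jump times are observed. Cleynen and de Saporta [8] treat hidden jump times. At each visit, their controller selects a treatment and the lapse until the next visit, and they approximate the optimal cost by two successive discretizations. Their simulations compare a *See All* benchmark, visits at a fixed lapse, and visits at chosen lapses. This comparison raises a question that, to our knowledge, has not been addressed. What is the price of not seeing the jumps, and how much of it is recovered by choosing the dates? Their simulations also use a Gaussian noise truncated to a bounded interval. We show that this apparently technical choice decides the answer.

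The closest earlier work concerns dynamic sampling. Assaf [2] estimates a Markov chain observed in white noise at a controlled sampling rate, and solves the symmetric two-state case. The detection of a single change with controlled sampling is studied in [1, 3, 9, 13]. In particular, the gain over a constant rate can be unbounded [1, 2], and two sampling rates suffice in the setting of [13]. In these papers the law of the observations changes abruptly, and the controller does not act on the hidden process. Changes of slope are detected at a fixed sampling rate in [6]. The first-order cost of acting at fixed dates on a *fully observed* jump process is computed in [14].

In this paper, jumps are repeated, treatments affect both the flow and the jump rates, and each jump leaves only a kink in the measured trajectory. Our class of problems has three main restrictions. First, the Euclidean variable is a scalar marker, which is continuous at jumps. Second, there are no boundary jumps. Third, under full observation, the best treatment depends only on the mode and is strictly better than the others. We let the cost $c$ of a visit tend to zero.

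Our first contribution concerns truncated noise. The price of hidden jumps is then of order $c^{1/3}$. When each mode has at most one successor, we compute its constant for every set of lapses. The key step is a duality: the delay in *detecting* a jump that has occurred has asymptotically the same law as the delay in *ruling out* a jump that has not. This reduces the problem to the control of a one-dimensional, fully observed PDMP, which we solve explicitly. Our second contribution concerns Gaussian noise, with any number of successors. We compute the constant for every bounded ratio of lapses, and the order for free dates. It follows that the gain from choosing the dates is bounded in the first case and unbounded in the second.

Several ingredients are borrowed. Localization to an ergodic control problem is customary in small-cost asymptotics [5]. The Poisson behavior of measurements near a discontinuity of their density is classical [11, Chapter V]. Our limiting PDMP is a controlled version of the TCP process [7]. The Gaussian lower bound adapts the change of measure of Lai [12].

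Section 2 states the problem. Section 3 gives the assumptions and results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Problem statement

### 2.1 Impulse control for hidden PDMPs

Let $L$ be a finite set of treatments and $M$ a finite set of hidden modes. The state $X_t=(m_t,\zeta_t)\in M\times\mathbb R$ starts from a known point $x_0$. Under treatment $\ell$:

- the marker follows $\dot\zeta=b_m^\ell(\zeta)$;
- the mode jumps from $m$ to $m'\ne m$ with intensity $\lambda^\ell_{mm'}(t,\zeta)$, and the marker is unchanged by the jump.

Visits take place at dates $0=t_0<t_1<\cdots$. A finite number $N_H$ of them precede the horizon $H$. At date $t_n$, the controller receives
$$y_n=\zeta_{t_n}+\xi_n,$$
where the noises $\xi_n$ are i.i.d. and independent of the jump mechanism. As measurable functions of $y_0,\dots,y_n$, the controller then selects the treatment $\ell_t$ for $t\in[t_n,t_{n+1})$ and the lapse $t_{n+1}-t_n$. Lapses must belong to a given subset of $(0,\infty)$, called the *menu*. The cost of a strategy is
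$$\mathcal J=\mathbb E\Big[\int_0^H c_{\rm run}^{\ell_t}(X_t)\,dt+c_{\rm term}(X_H)+cN_H\Big].$$

We consider two kinds of noise.

- **(T)** The density $f$ vanishes outside $[-s,s]$, is positive and Lipschitz on $[-s,s]$, and $f(-s)=f(s)=a$.
- **(G)** The noise is centered Gaussian with variance $\sigma^2$.

Case (T) includes the uniform law and the truncated Gaussian law of [8], at any truncation level.

### 2.2 The price of hidden jumps

Fix a map $\ell^*:M\to L$. The *See All* strategy observes the mode continuously at no cost and applies $\ell^*(m_t)$. Let $U(t,x)$ be its cost-to-go and $\mathbb E^*$ its expectation. For a function $\phi$, write
$$\langle\phi\rangle=\mathbb E^*\int_0^H\phi(t,X_t)\,dt.$$
The *regret* of a strategy is $\mathcal J-U(0,x_0)$. The *price of hidden jumps* $P_c(\mathbb T)$ is the infimum of the regret over strategies with menu $\mathbb T$. We also set
$$P_c^R=\inf_{r>0}P_c([r,Rr])\quad(1\le R<\infty),\qquad P_c^\infty=P_c((0,\infty)).$$
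Thus $P_c^1$ corresponds to the best fixed lapse, and $P_c^\infty$ to free dates.

## 3 Resolution strategy and assumptions

### 3.1 Regularity assumptions

**Assumption 3.1.** The functions $b$, $\lambda$, $c_{\rm run}$ and $c_{\rm term}$ are $C^1$ and bounded, with bounded derivatives.

The function $U$ then solves a linear transport system and is $C^1$. Define
$$D^\ell(t,m,\zeta)=\partial_tU+b_m^\ell\,\partial_\zeta U+\sum_{m'\neq m}\lambda^\ell_{mm'}\big(U(t,m',\zeta)-U(t,m,\zeta)\big)+c_{\rm run}^\ell .$$
It vanishes for $\ell=\ell^*(m)$. By Dynkin's formula,
$$\mathcal J-U(0,x_0)=\mathbb E\Big[cN_H+\int_0^HD^{\ell_t}(t,X_t)\,dt\Big].\tag{1}$$
Let $I$ be a compact interval containing all values that the marker can reach by time $H$.

**Assumption 3.2.** If $\ell\ne\ell^*(m)$, then $D^\ell(t,m,\zeta)>0$ on $[0,H]\times I$.

**Assumption 3.3.** If $m\ne m'$, then $b_m^\ell(\zeta)\ne b_{m'}^\ell(\zeta)$ for all $\ell\in L$ and $\zeta\in I$.

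**Assumption 3.4.** On $[0,H]\times I$, each intensity $\lambda_{mm'}^{\ell^*(m)}$ is either identically zero or everywhere positive. In the second case, $m'$ is called a *successor* of $m$, and $\ell^*(m')\ne\ell^*(m)$. The initial mode has a successor.

These four assumptions are in force throughout. At a point $(t,m,\zeta)$, each successor $m'$ has a rate, a cost per unit of delay and a change of slope:
$$\lambda_{m'}=\lambda^{\ell^*(m)}_{mm'}(t,\zeta),\qquad\gamma_{m'}=D^{\ell^*(m)}(t,m',\zeta),\qquad v_{m'}=(b_{m'}^{\ell^*(m)}-b_m^{\ell^*(m)})(\zeta).$$
Below, $\mathbb T$ is a fixed nonempty subset of $(0,\infty)$, with $\underline r=\inf\mathbb T$ and $\bar r=\sup\mathbb T$. The menu is $\delta\mathbb T$, for a unit $\delta$ depending on $c$.

### 3.2 Truncated noise

Summing over successors, set
$$q(t,m,\zeta)=\sum_{m'}q_{m'},\qquad q_{m'}=\frac{\lambda_{m'}\gamma_{m'}}{\sqrt{a|v_{m'}|}}.$$
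Let $\mu(z)=\int_0^\infty\sqrt{z^2+2\underline r y}\,e^{-y}dy$. For $q>0$, let $\beta=\beta(q)$ be the unique solution of
$$q\int_0^\beta z\big(\mu(\beta)-z\big)e^{-z^2/(2\bar r)}\,dz=1.\tag{2}$$
Set $\Lambda(q)=q\mu(\beta)$ and $\Lambda(0)=1/\bar r$. Two cases have closed forms:
$$\Lambda(q)=\frac1r+q\sqrt{\frac{\pi r}2}\ \text{ if }\mathbb T=\{r\},\qquad\Lambda(q)=(6q^2)^{1/3}\ \text{ if }\mathbb T=(0,\infty).\tag{3}$$

**Theorem 3.5.** *Assume (T), and set $\epsilon=c^{1/3}$ and $\delta=\epsilon^2$. Then*
$$\langle\Lambda(q)\rangle\le\liminf_{c\to0}\frac{P_c(\delta\mathbb T)}{\epsilon}\le\limsup_{c\to0}\frac{P_c(\delta\mathbb T)}{\epsilon}<\infty.$$
*The limit exists and equals $\langle\Lambda(q)\rangle$ in each of the following cases:*

*(a) every mode has at most one successor;*

*(b) $\mathbb T$ is a singleton, and $\ell^*$ is constant on the successors of each mode.*

The constant $\Lambda(q)$ comes from the following average-cost problem. A variable $z$ grows at unit speed and, at rate $z/r$, drops to a uniform point of $[0,z]$. The control is $r\in\mathbb T$ and the running cost is $1/r+qz$.

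### 3.3 Gaussian noise

Set $p(t,m,\zeta)=\sum_{m'}\lambda_{m'}\gamma_{m'}(6\sigma^2/v_{m'}^2)^{1/3}$.

**Theorem 3.6.** *Assume (G).*

*(i) Define $\epsilon$ by $\epsilon^4=c\log(1/\epsilon)$, and set $\delta=\epsilon^3/\log(1/\epsilon)$. If $0<\underline r\le\bar r<\infty$, then*
$$\lim_{c\to0}\frac{P_c(\delta\mathbb T)}{\epsilon}=\frac H{\bar r}+\underline r^{1/3}\langle p\rangle .$$

*(ii) With free dates, $P_c^\infty\asymp c^{1/4}$.*

Under Gaussian noise, a menu therefore has the visit cost of its longest lapse and the detection delay of its shortest one.

### 3.4 The value of choosing the dates

**Corollary 3.7.** *Let $c\to0$.*

*(i) Under (G), for every fixed $R<\infty$,*
$$P_c^R\sim\frac43\Big(\frac{3H\langle p\rangle^3\,c\log(1/c)}{4R}\Big)^{1/4}.$$
*Hence $P_c^1/P_c^R\to R^{1/4}$, and $P_c^1/P_c^\infty\asymp(\log(1/c))^{1/4}$.*

*(ii) Under (T), the ratio $P_c^1/P_c^\infty$ stays bounded. If $\ell^*$ is constant on the successors of each mode, then $P_c^1\sim\frac32(\pi Hc)^{1/3}\langle q\rangle^{2/3}$ and*
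$$\limsup\frac{P_c^1}{P_c^\infty}\le\Big(\frac{9\pi}{16}\Big)^{1/3}\,\frac{H^{1/3}\langle q\rangle^{2/3}}{\langle q^{2/3}\rangle}.$$
*If every mode has at most one successor, then $P_c^\infty\sim(6c)^{1/3}\langle q^{2/3}\rangle$, and the ratio converges to this bound.*

By Jensen's inequality, the last fraction is at least one. It equals one for *homogeneous* models, meaning that $q$ is constant. It measures the benefit of visiting more often in riskier states. The factor $(9\pi/16)^{1/3}$ measures the benefit of reacting to individual measurements.

### 3.5 Candidate strategy

The strategies behind the upper bounds need no belief grid. From slightly older measurements, the controller computes a reference trajectory, which predicts the marker in the absence of a jump. The treatment is changed when the residuals contradict this prediction.

In case (a) of Theorem 3.5, the lapse is chosen as follows. Suppose that a jump would push the marker upwards. A residual close to $-s$ proves that this drift cannot have lasted long. The controller thus holds an upper bound on the age of a possible undetected jump. The shortest lapse is used when this bound exceeds $\epsilon\beta(q)/\sqrt{a|v|}$, and the longest lapse otherwise. Intermediate lapses are not needed at first order.

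## 4 Examples of impulse control problems

### 4.1 Patient follow-up

Take the remission mode, the two disease modes and the exponential flows of [8], modified outside the reachable range so that $b$ is bounded. Under each treatment the three growth rates are distinct, so Assumption 3.3 holds. Let all transitions of the state graph of [8] between these modes occur at smooth positive rates. Add to a smooth running cost a penalty $\Gamma$ whenever $\ell\ne\ell^*(m)$. Since $U$ does not depend on $\Gamma$, Assumption 3.2 holds for $\Gamma$ large enough.

Theorem 3.6 then applies in full. For instance, a menu proportional to $\{15,30,60\}$, optimally scaled, asymptotically divides the price by $\sqrt2$. Theorem 3.5 gives the exact constant with one disease, and the order with two. The simulation model of [8] itself has boundary jumps and age-dependent intensities, and is not covered.

### 4.2 Tracking a two-state component

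Let $L=M=\{0,1\}$. The mode flips at rate $\lambda$, the marker has slope $vm$ with $v>0$, and the only cost besides visits is $\gamma$ per unit of time spent with $\ell\ne m$. Then $U=0$ and $q$ is constant. Under (T),
$$P_c^\infty\sim H\Big(\frac{6\lambda^2\gamma^2c}{av}\Big)^{1/3},\qquad P_c^1\sim H\Big(\frac{27\pi\lambda^2\gamma^2c}{8av}\Big)^{1/3}.$$
Free dates save about $17\%$ of the optimal cost, whatever the parameters. Without truncation, the proportion saved tends to $100\%$.

## 5 Conclusion

For the class considered here, truncating the noise changes both the order of the price of hidden jumps and the value of choosing the dates. The results are asymptotic in $c$ and are not uniform in the truncation level. Two constants remain open: that of Theorem 3.5 outside cases (a) and (b), and that of Theorem 3.6(ii). An extension to boundary jumps would also be of interest.

## A Proofs of the main results

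### A.1 The local control problem

Integration by parts gives
$$\underline r\mu'(z)=z(\mu(z)-z),\qquad0<\mu'(z)\le1,\qquad0\le\mu(z)-z\le\underline r/z\qquad(z>0).$$
The left side of (2) increases strictly from $0$ to $\infty$ with $\beta$. Hence $\beta$ is well defined, and $\beta$ and $\Lambda$ are continuous in $(q,\underline r,1/\bar r)$ for $q>0$.

If $\mathbb T=(0,\infty)$, equation (2) reads $q\beta^3=6$. If $\mathbb T=\{r\}$, the substitution $z^2=\beta^2+2ry$ shows that the integrand of (2) has integral zero over $[\beta,\infty)$. Integrating it over $[0,\infty)$ gives $\Lambda r-qr\sqrt{\pi r/2}=1$. This proves (3).

**Lemma A.1.** *Let $q>0$ and $\bar r<\infty$. There is a function $W$ on $\mathbb R_+$, with $W'$ bounded and Lipschitz and $|W(z)|\le C\log(2+z)$, such that*
$$\Delta(z,r):=1-\int_0^z\big(W(z)-W(y)\big)dy+r\big(W'(z)+qz-\Lambda\big)$$
*is nonnegative for $r\in[\underline r,\bar r]$. It vanishes if $z\le\beta$ and $r=\bar r$, if $z\ge\beta$ and $r=\underline r$, and if $z=\beta$. The bounds are locally uniform in $q$.*

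*Proof.* Set $W(0)=0$. For $z\le\beta$, define
$$g(z)=e^{z^2/(2\bar r)}\int_z^\beta y(\Lambda-qy)e^{-y^2/(2\bar r)}dy,\qquad W'(z)=\Lambda-qz-g(z)/\bar r .$$
For $z\ge\beta$, define
$$g(z)=-q\underline r\big(\mu(z)-\mu(\beta)\big),\qquad W'(z)=q\big(\mu(z)-z\big).$$
The definitions agree at $\beta$, and the bounds on $W$ follow from those on $\mu$. We have $g(0)=1$ by (2), and $g'=-zW'$ on both intervals. Thus $g(z)=1-\int_0^z(W(z)-W(y))dy$. It follows that
$$\Delta=g(z)(1-r/\bar r)\ \text{ for }z\le\beta,\qquad\Delta=q\big(\mu(z)-\mu(\beta)\big)(r-\underline r)\ \text{ for }z\ge\beta.$$
Finally, $g\ge0$ on $[0,\beta]$ because $\Lambda\ge q\beta$. ∎

### A.2 Reduction to short blocks

For Theorem 3.6(ii), take $\epsilon=c^{1/4}$ and $\delta=\epsilon^3$. Then $c=\epsilon\delta$ in all cases. Set
$$k=\log(1/\epsilon),\qquad\eta=\epsilon/k,\qquad h=H/\lceil H/(\epsilon k^4)\rceil,$$
and cut time into blocks $B_j=[jh,(j+1)h)$.

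The constant $C$ may change from line to line. Estimates are uniform in the block and in the state at its start. Let $v_0>0$ bound all $|b_m^\ell-b_{m'}^\ell|$, $m\neq m'$, from below near $I$. An event is *negligible* if its probability is $O(\epsilon^\omega)$ for some $\omega>0$. A union of $O(k^4)$ such events is still negligible, and a delay $O(h)$ on a negligible event has expectation $o(\epsilon)$.

**Lemma A.2.** *Along any family of strategies whose regret tends to zero, $\sum_jh\,\mathbb E\phi(jh,X_{jh})\to\langle\phi\rangle$ for every continuous $\phi$.*

*Proof.* Let $A$ be the total time during which $\ell_t\ne\ell^*(m_t)$. By (1), $\mathbb EA\to0$. Construct the process and the See All process by thinning the same Poisson measures. As long as the modes agree, Gronwall's lemma keeps the markers within $CA$. Hence the modes separate with probability at most $C\,\mathbb EA$. The Riemann sum can be replaced by the integral because each block contains a jump with probability $O(h)$. ∎

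Fix a block $B=[t^-,t^+)$ and condition on the whole past, including the hidden state $X_{t^-}=(m,\zeta)$. Local parameters are evaluated at $(t^-,m,\zeta)$. Let $\mathbb P_\infty$ be the law obtained by keeping the mode equal to $m$. For $\tau\in B$, let $\mathbb P_{\tau,m'}$ be the law obtained by forcing a single jump, at time $\tau$, to the successor $m'$. We omit the index $m'$ when it is fixed.

Given the noises, a prescribed path of the mode determines all dates and treatments. So, on the event of no jump in $B$, the true law is $e^{-O(h)}\mathbb P_\infty$. On the event of exactly one jump, to $m'$, it is
$$e^{-O(h)}\lambda_{mm'}^{\ell_\tau}(\tau,\zeta_\tau)\,d\tau\,\mathbb P_{\tau,m'}.$$
In both cases the exponential factor is at most one.

Let $N$ be the number of visits in $B$. Let $A_t$ be the time spent in $[t^-,t]$ with a treatment other than $\ell^*(m)$. Let $\zeta^0$ continue the marker from $t^-$ in mode $m$, under the treatments actually applied, and set $e_n=y_n-\zeta^0_{t_n}$. Under $\mathbb P_\infty$, $e_n=\xi_n$. Under $\mathbb P_\tau$, Gronwall's lemma gives
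$$e_n=\xi_n+\theta_n+O(h^2+A_{t_n}),\qquad\theta_n=v\,(t_n-\tau)_+ .\tag{4}$$
The remainder is determined before the $n$-th measurement and vanishes for $t_n\le\tau$.

Let $Y_\tau^-$ be the time spent in $[\tau,t^+)$ under treatment $\ell^*(m)$, multiplied by $\mathbf 1_{\{\ell_\tau=\ell^*(m)\}}$. The conditional contribution $\mathcal R_B$ of the block to (1) satisfies
$$\mathcal R_B\ge(1-o(1))\Big\{\mathbb E_\infty\Big[cN+\frac{A_{t^+}}C\Big]+\sum_{m'}\lambda_{m'}\gamma_{m'}\int_B\mathbb E_{\tau,m'}Y_\tau^-\,d\tau\Big\}.\tag{5}$$
By Lemma A.2, to bound the lower limit of the regret divided by $\epsilon$ by $\langle\phi\rangle$, it suffices to prove
$$\mathcal R_B\ge\epsilon h\big(\phi(t^-,m,\zeta)-o(1)\big)$$
uniformly over strategies. In doing so we may suppose $\mathcal R_B\le C\epsilon h$, so that
$$\mathbb E_\infty N\le Ch/\delta,\qquad\mathbb E_\infty A_{t^+}\le C\epsilon h.\tag{6}$$

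### A.3 Construction of the strategies

For the upper bounds, continuity of the constants allows us to suppose that $\underline r,\bar r\in\mathbb T$. For Theorem 3.6(ii), take $\bar r=1$. When convenient, the model is run slightly beyond $H$.

Cut each block into eight equal pieces. Each piece contains at least $n_*=\lfloor h/(8\bar r\delta)\rfloor$ visits. The noises at its first $n_*$ visits are i.i.d., since each date is chosen before its noise is drawn. We define an event $\mathcal G_j$, and say when a curve *fits* $B_j$, as follows.

- Under (T), $\mathcal G_j$ holds if, in each piece, these noises come within $\eta/2$ of both $s$ and $-s$. A curve fits if it is within $s$ of all measurements in $B_j$.
- Under (G), $\mathcal G_j$ holds if, in each piece, the mean of these noises has modulus at most $\eta/4$. A curve fits if its corresponding mean residuals have modulus at most $\eta/4$.

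In all cases, $\mathbb P(\mathcal G_j^c)\le Ce^{-k^2/C}$.

The *reference* of $B_j$ is a pair $(\hat m,\hat\zeta)$. The curve $\hat\zeta$ starts in $I$ at time $(j-2)h$, follows the flow of $\hat m$ under the applied treatments, and fits $B_{j-2}$. We take the lexicographically first such mode and starting point, or a default pair if there is none. For $j\le1$, the reference starts from $x_0$ at time $0$. Parameters with a hat are evaluated at the start of the reference. During $B_j$, all residuals $\hat e_n=y_n-\hat\zeta_{t_n}$, including past ones, are computed with this reference.

At the first visit of $B_j$, the controller applies $\ell^*(\hat m)$. A *monitoring rule*, specified below, selects the lapses and may raise an *alarm* that prescribes a new treatment. After an alarm in $B_j$, this treatment and the lapse $\bar r\delta$ are kept until the end of $B_{j+2}$, and monitoring is suspended. If $\hat m$ has no successor, the lapse is $\bar r\delta$ and no alarm is raised.

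**Lemma A.3.** *Suppose that $\mathcal G_{j-2}$ holds and that $B_{j-2}$ contains no jump. Then $\hat m$ is the mode on $B_{j-2}$, and until the end of $B_j$, $\hat\zeta$ stays within $\eta$ of the jump-free continuation of the marker.*

*Proof.* The true marker fits. By the intermediate value theorem, any curve that fits is within $\eta/2$ of the marker at some point of each piece.

The treatment can change only at the first visit of the block and at an alarm. It is therefore constant on three consecutive pieces. If $\hat m$ were wrong, the difference between the two curves would be monotone there, with speed at least $v_0/2$. It would then change by at least $v_0h/16>\eta$ between the first and third pieces, a contradiction. Gronwall's lemma gives the second claim. ∎

An alarm at $t\in B_j$ is *false* if $\mathcal G_{j-2}$ holds and no jump occurred in $[(j-2)h,t]$. An *incident* in $B_j$ is a jump, a false alarm, or a failure of $\mathcal G_j$. A block is *clean* if the five preceding blocks contain no incident. Conditions on blocks of negative index are void.

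For a clean block $B$, let $T'$ be the first alarm from $t^-$ on. Under $\mathbb P_{\tau,m'}$, set $Y_\tau^+=T'-\tau$ if $\tau\le T'<t^++h$ and the alarm prescribes $\ell^*(m')$. Otherwise set $Y_\tau^+=C_0h$, with $C_0$ a large constant.

**Lemma A.4.** *Suppose that all lapses are at least $\delta/(Ck)$, and that each block contains a false alarm with probability $o(\epsilon)$. Then the regret is at most*
$$\sum_B\mathbb E\Big[\mathbf 1_{\{B\text{ clean}\}}\Big\{c\,\mathbb E_\infty N+(1+o(1))\sum_{m'}\lambda_{m'}\gamma_{m'}\int_B\mathbb E_{\tau,m'}Y_\tau^+\,d\tau\Big\}\Big]+o(\epsilon).\tag{7}$$

*Proof.* If $B_j$ is clean, no alarm occurred in $B_{j-3},B_{j-2},B_{j-1}$. By Lemma A.3, the references of $B_{j-1},B_j,B_{j+1}$ describe the jump-free trajectory, and $B_j$ starts with the right treatment. A wrong treatment in $B_j$ therefore requires an incident in one of $B_{j-5},\dots,B_j$. The incidents of a block are thus responsible for a loss of at most $Ch$.

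Call a jump in $B_j$ *isolated* if it is the only incident in $B_{j-5},\dots,B_{j+5}$. A block contains an incident other than an isolated jump with probability $O(h^2)+o(\epsilon)=o(\epsilon)$. Such incidents cost $o(\epsilon)$ in total.

Consider an isolated jump at $\tau\in B_j$, followed by a correct alarm in $B_j$ or $B_{j+1}$. When monitoring resumes, the reference comes from a block later than $B_j$, so it is correct. The treatment is then wrong only on $[\tau,T')$. For any isolated jump, the loss is consequently at most $(1+o(1))\gamma_{m'}Y_\tau^+$. We integrate this bound against the one-jump law of Section A.2.

Finally, the visits of a block cost at most $Ck\epsilon h$. A block is not clean, or contains a jump, with probability $O(h)$. The visits in such blocks cost $O(k\epsilon h)=o(\epsilon)$ in total. ∎

### A.4 Proof of Theorem 3.5

#### A.4.1 Duality between detection and exclusion

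Fix a successor and $\tau\in B$. Call a visit *decisive* if $|e_n|>s$ or $|e_n-\theta_n|>s$. Let $T$ be the date of the first decisive visit in $B$, or $t^+$ if there is none. Let $S$ be the earliest of $t^+$, the time at which $A$ reaches $\epsilon^{3/2}$, and the date of the $\lceil\epsilon^{-5/4}\rceil$-th visit in $B$. Define
$$u_t=t-\max\Big(t^-,\ \max_{t^-\le t_n\le t}\Big[t_n-\frac{s+\operatorname{sgn}(v)e_n}{|v|}\Big]\Big).$$
This process does not depend on $\tau$. Under $\mathbb P_\infty$, it is the largest age that the measurements allow for a kink of slope $v$ in the block.

**Lemma A.5.** *For any strategy, consider $S\wedge T$ together with the history strictly before it. Its laws under $\mathbb P_\infty$ and $\mathbb P_\tau$ are within $C\epsilon^{1/4}$ in total variation. Moreover, $\mathbb P_\infty$-almost surely,*
$$\int_B(T-\tau)\,d\tau=\int_Bu_t\,dt.$$

*Proof.* Before $S$, the remainder in (4) is $O(\epsilon^{3/2})$. Since $f$ has bounded variation, removing this remainder changes the law by at most $C\epsilon^{3/2}\epsilon^{-5/4}$ in total variation.

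Now replace any decisive residual by a symbol $*$, and stop there. On the intersection of their supports, $f$ and $f(\cdot-\theta)$ are bounded below and differ by $O(|\theta|)$. Since $f(-s)=f(s)$, the symbol $*$ has mass $a|\theta|+O(\theta^2)$ under *both* laws. The $\chi^2$ divergence for one visit is therefore $O(\theta^2)=O(h^2)$. The chain rule for relative entropy and Pinsker's inequality bound the total variation by $Ch\epsilon^{-5/8}=O(\epsilon^{1/4})$.

Under $\mathbb P_\infty$, visit $n$ is decisive if and only if $s+\operatorname{sgn}(v)e_n<|v|(t_n-\tau)$. For $\tau\le t<t^+$, we thus have $T>t$ if and only if $\tau\ge t-u_t$. Fubini's theorem gives the identity. ∎

**Lemma A.6.** *Set $\kappa=\sqrt{a|v|}$ and $z_t=\kappa u_t/\epsilon$. Suppose that the lapses are $r_n\delta$, with $\underline r\le r_n\le\bar r<\infty$, and that $\mathbb E_\infty N\le Ch/\delta$. Then*
$$\mathbb E_\infty\Big[cN+\epsilon q\int_Bz_t\,dt\Big]=\epsilon h\Lambda(q)+c\,\mathbb E_\infty\sum_{t_n\in B}\Delta(z_{t_n},r_n)+o(\epsilon h).$$

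*Proof.* We have $z_t\le Ck^4$ and
$$z_{t_{n+1}}=\min(z_{t_n}+\kappa\epsilon r_n,\ \chi),\qquad\chi=\frac{\kappa\,(s+\operatorname{sgn}(v)\xi_{n+1})}{|v|\epsilon}.$$
The variable $\chi$ is independent of the past, and its density on $[0,Ck^4]$ is $\kappa\epsilon(1+O(h))$. Writing $z=z_{t_n}$, the conditional mean of $W(z_{t_{n+1}})-W(z)$ is therefore
$$\kappa\epsilon\Big[r_nW'(z)-\int_0^z(W(z)-W(y))dy\Big]+O(\epsilon^2k^{12})=\kappa\epsilon\big[\Delta(z,r_n)-1+r_n(\Lambda-qz)\big]+O(\epsilon^2k^{12}).$$
Multiply by $\epsilon^2/\kappa$ and sum over the visits in $B$. The increments of $W$ telescope to $O(\epsilon^2\log k)$, and the errors contribute $O(\epsilon^2hk^{12})$. Both are $o(\epsilon h)$. Finally,
$$\sum r_n\delta=h+O(\delta),\qquad\sum r_n\delta\,z_{t_n}=\int_Bz_t\,dt+o(h).$$
This gives the result. ∎

With one process $u^{m'}$, $z^{m'}$ for each successor, we shall use the identity
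$$cN+\sum_{m'}\lambda_{m'}\gamma_{m'}\int_Bu_t^{m'}dt=\sum_{m'}\frac{q_{m'}}q\Big(cN+\epsilon q\int_Bz_t^{m'}dt\Big).\tag{8}$$

#### A.4.2 Lower bound

Suppose first that $\bar r<\infty$. If $m$ has no successor, the bound follows from $cN\ge\epsilon h/\bar r-c$. Otherwise, observe that
$$Y_\tau^-\ge\mathbf 1_{\{\ell_\tau=\ell^*(m)\}}(S\wedge T-\tau)_+-\epsilon^{3/2}.$$
By (6) and Markov's inequality, $\{S<t^+\}$ is negligible under $\mathbb P_\infty$. Lemma A.5 gives
$$\int_B\mathbb E_\tau Y_\tau^-d\tau\ge\mathbb E_\infty\int_Bu_t\,dt-h^2\,\mathbb P_\infty(S<t^+)-h\,\mathbb E_\infty A_{t^+}-Ch^2\epsilon^{1/4}-h\epsilon^{3/2}.$$
The last four terms are $o(\epsilon h)$. Combining (5), (8), Lemma A.6 and $\Delta\ge0$ yields $\mathcal R_B\ge\epsilon h(\Lambda(q)-o(1))$.

If $\bar r=\infty$, fix $r_0>2\underline r$. Split each lapse longer than $r_0\delta$ into parts of length between $r_0\delta/2$ and $r_0\delta$, and ignore the added measurements. This costs at most $2\epsilon H/r_0$. Apply the previous bound to $[\underline r,r_0]$ and let $r_0\to\infty$.

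#### A.4.3 Upper bound

At a visit $t\in B_j$, the *candidates* are the reference itself, with mode $\hat m$, and the curves $\hat\zeta+\hat v_{m'}(\cdot-t')_+$, with mode $m'$. Here $m'$ is a successor of $\hat m$ and $t'\in[(j-1)h,t]$. Keep the candidates that are within $s+2\eta$ of every measurement since $(j-1)h$. Raise an alarm if some candidate is kept and all kept candidates call for the same treatment, other than $\ell^*(\hat m)$. The alarm prescribes that treatment.

Lemma A.3 excludes false alarms. In a clean block, (4) shows that the candidate with the true jump date and mode is kept until the alarm, so the prescription is correct.

We next bound the delay. Let $1\le y\le h/(2\epsilon)$. On $[\tau,\tau+y\epsilon)$, and until the alarm, the difference between the marker and a candidate with a wrong mode is within $2\eta$ of a function with at most two affine pieces. Their slopes have modulus at least $v_0$. Cut this interval into seven equal parts. The function is affine on three consecutive parts. On one of those, it has constant sign and modulus at least $v_0y\epsilon/14$.

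All wrong candidates are thus discarded if, in each of the seven parts, the noises come within $v_0y\epsilon/15$ of both $s$ and $-s$. Each part contains at least $y/(C\epsilon)$ visits. Therefore
$$\mathbb P_\tau(T'>\tau+y\epsilon)\le Ce^{-y^2/C},\qquad\mathbb E_\tau(Y_\tau^+)^2\le C\epsilon^2.\tag{9}$$
With any constant lapse, (7) now shows that the regret is $O(\epsilon)$.

In cases (a) and (b), the alarm is raised at the first visit with $|\hat e_n|>s+2\eta$. Hence $T'\ge T$. If $T<t^+$ and $T'>T$, the first decisive visit satisfies $s<|e_n|\le s+3\eta$ or $|\xi_n|>s-Ch^2$. At each visit, this has conditional probability $O(\eta)$.

There are $O(\sqrt k/\epsilon)$ visits in $[\tau,\tau+\sqrt k\epsilon]$. Together with (9), this gives $\mathbb P_\tau(T'\ne T)\le C/\sqrt k$ for $\tau<t^+-\sqrt k\epsilon$. For these $\tau$, the Cauchy–Schwarz inequality yields
$$\mathbb E_\tau Y_\tau^+\le\mathbb E_\tau(T-\tau)+o(\epsilon).$$
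The remaining $\tau$ contribute $O(\sqrt k\epsilon^2)=o(\epsilon h)$ to the integral over $B$. For our strategy, $S\wedge T=T$ under both laws. Lemma A.5 thus gives
$$\int_B\mathbb E_\tau Y_\tau^+d\tau\le\mathbb E_\infty\int_Bu_t\,dt+o(\epsilon h).$$

In case (b), $\Delta(z,r)=0$ for all $z$. In case (a), compute $\hat z$ like $z$, using $\hat e_n$ and $\hat v$. Use the lapse $\underline r\delta$ if $\hat z\ge\beta(\hat q)$, and $\bar r\delta$ otherwise. In a clean block, $\hat z=z+O(1/k)$ and $\beta(\hat q)=\beta(q)+o(1)$. By Lemma A.1, $\Delta(z_{t_n},r_n)=o(1)$ uniformly.

In both cases, (8) and Lemma A.6 bound the braces in (7) by $\epsilon h(\Lambda(q)+o(1))$. The same bound is immediate for modes without a successor. Lemma A.2 concludes the proof. ∎

### A.5 Proof of Theorem 3.6

For each successor, set $d=(6\sigma^2\underline r/v^2)^{1/3}$. In part (i), this constant satisfies
$$\frac1{2\sigma^2\underline r\delta}\int_0^{d\epsilon}(vt)^2dt=k.$$

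#### A.5.1 Lower bounds

Let $S$ now be the time at which $A$ reaches $\eta$. By (6), $\mathbb P_\infty(S\le t^+)\le C\epsilon k^5$.

*Part (i).* Fix $0<\alpha<1$ and $\tau\le t^+-d\epsilon$, and set $F=\{S\le\tau+\alpha d\epsilon\}$. Consider the log-likelihood ratio of $\mathbb P_\tau$ to $\mathbb P_\infty$ for the measurements before $S\wedge(\tau+\alpha d\epsilon)$. Lapses are at least $\underline r\delta$. By (4), under $\mathbb P_\tau$ this ratio is a martingale of variance $O(k)$ plus a term at most $(\alpha^3+o(1))k$. By Chebyshev's inequality, it exceeds $\alpha^2k$ with probability $O(1/k)$. Hence
$$\mathbb P_\tau(F)\le e^{\alpha^2k}\,\mathbb P_\infty(F)+O(1/k)\longrightarrow0.$$

Outside $F\cup\{\ell_\tau\ne\ell^*(m)\}$, we have $Y_\tau^-\ge\alpha d\epsilon-\eta$. The two laws agree up to time $\tau$, so
$$\int_B\mathbb P_\tau(\ell_\tau\ne\ell^*(m))\,d\tau=\mathbb E_\infty A_{t^+}=o(h).$$
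Since $cN\ge\epsilon h/\bar r-c$, inequality (5) gives $\mathcal R_B\ge\epsilon h(1/\bar r+\alpha\underline r^{1/3}p-o(1))$. Let $\alpha\to1$.

*Part (ii).* Suppose that $m$ has a successor. For $\tau\le t^+-\alpha\epsilon$, set $F=\{S\le\tau+\alpha\epsilon\}$. Up to time $S\wedge(\tau+\alpha\epsilon)$, the relative entropy of $\mathbb P_\infty$ with respect to $\mathbb P_\tau$ is at most $C\alpha^2\epsilon^2$ times the $\mathbb E_\infty$-expected number of visits in $[\tau,\tau+\alpha\epsilon)$. By (6), its average over $\tau$ is at most $C\alpha^3$.

For a small fixed $\alpha$, Pinsker's and Jensen's inequalities bound the average of $\mathbb P_\tau(F)$ by $1/2$. As above, $\mathcal R_B\ge\epsilon h/C$. The See All process spends a positive expected time in the initial mode, so $P_c^\infty\ge\epsilon/C$.

#### A.5.2 Upper bounds

We use Ville's inequality: a nonnegative martingale started at one ever reaches $x$ with probability at most $1/x$. For the successive noises after any given date, it implies
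$$\mathbb P\big(\exists i\ge n:\ |\xi_1+\dots+\xi_i|\ge xi\big)\le2e^{-nx^2/(2\sigma^2)}.\tag{10}$$
Some exceptional events below involve noises just before $t^-$. Their probabilities are then averaged over the past as well, which is all that (7) requires.

*Part (i).* Fix a small $\alpha>0$ and cut time into slots of length $\alpha\epsilon$. In a slot, use the lapse $\underline r\delta$ if the mean residual of the previous slot has modulus greater than $v_0\alpha\epsilon/2$. Otherwise use $\bar r\delta$.

By (10), outside a negligible event, the mean noise has modulus at most $v_0\alpha\epsilon/4$ in every slot near the block. Then only long lapses are used under $\mathbb P_\infty$, so
$$c\,\mathbb E_\infty N\le\epsilon h/\bar r+o(\epsilon h).$$
Under $\mathbb P_\tau$, only short lapses are used between $\tau+3\alpha\epsilon$ and the alarm.

Let $\bar d$ be twice the largest value of $d$. At time $t$, consider each successor $m''$ of $\hat m$ and each slot endpoint $t'\in[t-\bar d\epsilon,t]$. Form the template $\psi_n=\hat v_{m''}(t_n-t')_+$ and the statistic
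$$\mathcal L=\sigma^{-2}\sum_{t_n\le t}\big(\psi_n\hat e_n-\psi_n^2/2\big).$$
If some statistic reaches $(1+\alpha)k$, raise an alarm prescribing the corresponding $\ell^*(m'')$.

In the situation defining a false alarm, $|\hat e_n-\xi_n|\le\eta$. Replacing $\hat e_n$ by $\xi_n$ changes $\mathcal L$ by $O(\epsilon^2\eta/\delta)=O(1)$, and turns $e^{\mathcal L}$ into a martingale. There are $O(k^4)$ templates per block. False alarms thus have probability $O(k^4\epsilon^{1+\alpha})=o(\epsilon)$.

Write $\|\psi\|_t^2=(2\sigma^2k)^{-1}\sum_{t_n\le t}\psi_n^2$. The martingales $\sigma^{-2}\sum\psi_n\xi_n$ have conditional variances summing to $O(k)$. By Ville's inequality, they all stay within $\alpha k/2$ of zero outside a negligible event. Under $\mathbb P_{\tau,m'}$, and until the alarm, (4) then gives
$$\Big|\mathcal L/k-\|\theta\|_t^2+\|\theta-\psi\|_t^2\Big|\le\alpha/2+o(1).$$
We draw three conclusions, in which $C$ does not depend on $\alpha$.

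1. For $t\le\tau+d\epsilon$, we have $\|\theta\|_t^2\le1+o(1)$. No alarm is raised.
2. For $\tau+d\epsilon\le t\le\tau+(1+\alpha)d\epsilon$, we have $\|\theta\|_t^2\le(1+\alpha)^3+o(1)$. If $m''\ne m'$, then $\theta-\psi$ has at most two affine pieces after $\tau$, with slopes of modulus at least $v_0/2$. Hence $\|\theta-\psi\|_t^2\ge1/C$. For small $\alpha$, no wrong template raises an alarm.
3. Suppose that there is no alarm before the last visit preceding $\tau+(1+\alpha)d\epsilon$. At that visit, $\|\theta\|_t^2\ge(1+\alpha)^3-C\alpha^3$. The template with $m''=m'$ and $t'\in[\tau,\tau+\alpha\epsilon)$ satisfies $\|\theta-\psi\|_t^2\le C\alpha^2$. For small $\alpha$, it raises the alarm.

Thus $Y_\tau^+\le(1+\alpha)d\epsilon$ outside a negligible event. Lemmas A.4 and A.2 bound the upper limit by $H/\bar r+(1+\alpha)\underline r^{1/3}\langle p\rangle$. Let $\alpha\to0$.

*Part (ii).* Use slots of length $\epsilon$, and set $K=1+3\sigma+2\sup|b|$. Start each slot with the lapse $\delta/k$. Switch to the lapse $\delta$ for the rest of the slot at the first $i\ge\epsilon^{-2}$ for which the mean of its first $i$ residuals has modulus at most $K\epsilon$.

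Call a slot *positive* if it was run entirely at the short lapse and its mean residual has modulus greater than $K\epsilon$. Raise an alarm at the first visit after two consecutive positive slots. Prescribe $\ell^*(m')$, where $\hat v_{m'}\epsilon$ is closest to the increment between their two mean residuals.

When the reference is correct, a slot that begins before any jump satisfies $|\hat e_n-\xi_n|\le(K-3\sigma)\epsilon$. By (10), its short phase lasts beyond $i\ge\epsilon^{-2}$ visits with probability at most $2e^{-9i\epsilon^2/2}$. It therefore contains $O(\epsilon^{-2})$ visits on average, which gives $c\,\mathbb E_\infty N\le C\epsilon h$. A positive slot contains at least $k\epsilon^{-2}/2$ visits, so this slot is positive with probability at most $2\epsilon^{9/4}$. In particular, false alarms have probability $o(\epsilon)$.

Under $\mathbb P_\tau$, and until the alarm, consider a slot that begins after $\tau+y\epsilon$. Its residuals are shifted in one direction by at least $(v_0y-1)\epsilon$. By (10), it fails to be positive with probability at most $Ce^{-y^2/C}$. The tail bound in (9) therefore holds again.

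Outside a negligible event, both slots triggering the alarm begin after $\tau$, and their mean noises have modulus at most $v_0\epsilon/8$. The increment of their mean residuals is then within $v_0\epsilon/4+o(\epsilon)$ of $v_{m'}\epsilon$, so the prescription is correct. Hence $\mathbb E_\tau Y_\tau^+=O(\epsilon)$, and Lemma A.4 gives $P_c^\infty\le C\epsilon$. ∎

### A.6 Proof of Corollary 3.7

We must justify optimizing the scale of the menu after taking the limit. Choose $r_c$ such that the menu $[r_c\delta,Rr_c\delta]$ attains $P_c^R$ up to $o(\epsilon)$. Along a subsequence, $r_c\to r\in[0,\infty]$. The theorems give $P_c^R=O(\epsilon)$.

The case $r=0$ is impossible, since the visits alone cost at least $\epsilon H/(Rr_c)$.

Suppose that $r=\infty$, and fix $r_0$. Adding ignored visits produces a strategy with menu $[r_0\delta,2r_0\delta]$, at an extra cost of at most $\epsilon H/r_0+c$. The lower bounds of both theorems for this menu tend to infinity with $r_0$. Under (T), this follows from $\Lambda(q)\ge q\mu(0)=q\sqrt{\pi r_0/2}$. So this case is impossible too.

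For $0<r<\infty$, the menu is eventually contained in any neighborhood of $[r,Rr]$, scaled by $\delta$. The lower bounds and their continuity apply.

It remains to minimize over $r$. Under (G),
$$\min_r\Big(\frac H{Rr}+r^{1/3}\langle p\rangle\Big)=\frac43\Big(\frac{3H\langle p\rangle^3}R\Big)^{1/4},\qquad\epsilon^4\sim\frac c4\log\frac1c.$$
Under (T), with $R=1$,
$$\min_r\Big(\frac Hr+\sqrt{\frac{\pi r}2}\,\langle q\rangle\Big)=\frac32(\pi H)^{1/3}\langle q\rangle^{2/3}.$$
The statements on $P_c^\infty$ follow from Theorem 3.6(ii), and from Theorem 3.5 with (3). ∎
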